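# The Exact Worst-Case Exponent of Group-Feature Paths in Second-Order Interpretation and the Well-Conditioned Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse saliency maps select a group of input features by tuning an $L_1$ penalty. With a first-order approximation of the loss, $d$ features yield at most $d+1$ groups as the penalty varies. We determine how many groups a second-order approximation can yield in the worst case. Let $\kappa>1$ bound the condition number of the second-order objective, and let $\theta=(\kappa-1)/(\kappa+1)$. First, for ReLU classifiers with more than $\lceil\theta^2d\rceil$ classes, the answer is $2^{\theta^2d}$, up to a factor polynomial in $d$ and $\kappa$. The lower bound holds at every prediction confidence. The same formula gives the worst-case length of a Lasso path whose Gram matrix has condition number at most $\kappa$. This length is polynomial exactly when $\kappa=1+O(\sqrt{\log d/d})$. Second, for fixed $\kappa$ and a fixed number $c$ of classes, the answer is $\Theta(d^{c-1})$. Third, deciding whether some penalty in a given range meets a sparsity target is NP-hard for every fixed rational $\kappa>1$.

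## 1 Introduction

A saliency map explains a prediction by marking the input features that matter to it. Singla, Wallace, Feng and Feizi (2019) compute sparse maps by maximizing a Taylor approximation of the loss under $L_1$ and $L_2$ penalties. The support of the maximizer is the selected *group-feature*. Their first-order method is called CAFO, and their second-order method, which keeps the input Hessian, is called CASO. They argue that the two maps are nearly parallel when the prediction is confident, the classes are many and the $L_1$ penalty is zero. For nonzero penalties, they search a geometric grid for a sufficiently sparse map.

Two improvements suggest themselves:

- **Agreement of group-features:** CAFO adds features in order of gradient magnitude as the penalty decreases. One would like CASO to be comparably simple when the Hessian term is small.
- **Exact tuning:** One would like to replace the grid by an exact search. Singla et al. mention Least Angle Regression (Efron et al., 2004), which follows the whole solution path of the Lasso. The known exponential Lasso paths of Mairal and Yu (2012) are badly conditioned, whereas the $L_2$ penalty lets us make CASO as well conditioned as we wish.

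We show how far these improvements can go in the worst case. We measure the Hessian term against the $L_2$ penalty by a weight $\theta\in(0,1)$, which bounds the condition number by $\kappa=(1+\theta)/(1-\theta)$.

**Theorem 1 (informal version).** *With $d$ features, Hessian weight $\theta$ and enough classes, the worst-case number of group-features selected by CASO is $2^{\theta^2d}$, up to a factor polynomial in $d$ and $\kappa$. The confidence of the prediction has no effect on this number.*

The formal version is Corollary 1. It also determines the worst-case exponent of the Lasso path at every fixed condition number.

The exponent comes from an angle. As the penalty decreases, the first-order method moves every feature toward selection at the same speed. The Hessian can turn this velocity vector by an angle of at most $\arcsin\theta$. Stopping $j$ features requires an angle of at least $\arcsin\sqrt{j/d}$, so at most $\theta^2d$ features can be held at the selection threshold. For the upper bound, we show that the held set changes only polynomially often. For the lower bound, we show that the held features can simulate any one-input ReLU circuit. This simulation also gives our results on the number of classes (Section 4) and on tuning (Section 5).

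## 2 Problem Setup and Notation

Consider a ReLU classifier with $d$ input features and $c\ge2$ classes, at an input where its logits are locally affine with Jacobian $W^T\in\mathbb R^{c\times d}$. Let $p$ be the vector of class probabilities and $y$ the one-hot label. By Singla et al. (2019, Proposition 1 and its proof), the cross-entropy loss has input gradient and Hessian
$$g=W(p-y),\qquad H=W\big(\mathrm{diag}(p)-pp^T\big)W^T\succeq0 .$$

Let $L$ be the largest eigenvalue of $H$, and fix $\lambda_2>L/2$. Writing $\lambda$ for the $L_1$ penalty, the CASO map is
$$\Delta(\lambda)=\arg\min_\Delta\ \tfrac12\Delta^TQ\Delta-g^T\Delta+\lambda\|\Delta\|_1,\qquad Q=2\lambda_2I-H. \tag{1}$$
The CAFO map is obtained by dropping $H$. For a general positive definite $Q$, problem (1) is the Lasso with Gram matrix $Q$. The values of $\lambda$ that give any one sign vector form an interval, and $\Delta$ is affine on it (Mairal and Yu, 2012, proof of Lemma 2).

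**Definition 1 (Hessian Weight).** The Hessian weight of an instance is $L/(4\lambda_2-L)\in[0,1)$.

Singla et al. set $\lambda_2=L/2+10$, which gives weight $L/(L+40)$. Throughout, $\theta\in(0,1)$ is an upper bound on the weight, and
$$\kappa=\frac{1+\theta}{1-\theta},\qquad m=\lceil\theta^2d\rceil .$$
Weight at most $\theta$ means $L\le2\lambda_2(1-1/\kappa)$, so $Q$ has condition number at most $\kappa$.

**Definition 2 (Group-Feature Count).** $N(d,c,\theta)$ is the largest number of distinct supports of $\Delta(\lambda)$, $\lambda>0$, over instances with $d$ features, $c$ classes and Hessian weight at most $\theta$.

Scalar functions act on vectors coordinatewise. We write $z_+=\max(z,0)$, $\mathrm{clip}_r$ for projection onto $[-r,r]$, and $\mathrm{soft}_r(z)=z-\mathrm{clip}_r(z)$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or operator norm. For any $\omega>0$, the optimality condition of (1) is
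$$\omega\Delta=\mathrm{soft}_\lambda\big(g+(\omega I-Q)\Delta\big). \tag{2}$$
In particular, the CAFO map is $\mathrm{soft}_\lambda(g)/(2\lambda_2)$, which has at most $d+1$ supports.

## 3 The Impact of the Hessian Weight

We state the results here and prove them in Appendix A.

### 3.1 An Upper Bound for Every Lasso Problem

**Theorem 2.** *Let $Q$ be any positive definite matrix with condition number at most $\kappa$, and let $g$ be arbitrary. Then $(0,\infty)$ can be partitioned into at most $400\kappa^4d^7$ intervals such that, on each interval, all but at most $m$ coordinates of $\Delta(\lambda)$ have constant sign and no coordinate takes both positive and negative values. Hence the path has at most $400\kappa^4d^7\,2^m$ sign vectors.*

Here signs take values in $\{-1,0,1\}$. The bound does not depend on the magnitudes of the entries of $g$, and it needs no general position assumption.

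### 3.2 A Matching Construction

**Theorem 3.** *Let $0\le R\le c-2$, and let $n_0\ge0$ and $n_1,\dots,n_R\ge1$ be integers with*
$$n_1+\dots+n_R<\theta^2(d-n_0). \tag{3}$$
*For every positive probability vector $p$ and every label, there is a classifier with affine logits and class probabilities $p$ such that CASO, with $\lambda_2=L/2+10$, has Hessian weight below $\theta$ and selects at least $\prod_{j=0}^R(n_j+1)$ distinct supports. Each of them is selected on an interval of positive length.*

Taking $n_0=0$, $R=m-1$ and $n_1=\dots=n_R=1$ gives our main result.

**Corollary 1.** *If $c\ge m+1$, then*
$$2^{m-1}\le N(d,c,\theta)\le400\kappa^4d^7\,2^m .$$
*The same bounds hold for the largest number of linear segments of a Lasso path in $d$ variables whose Gram matrix has condition number at most $\kappa$. If $\kappa$ varies with $d$, these quantities are polynomially bounded if and only if $\kappa-1=O(\sqrt{\log d/d})$.*

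### 3.3 Consequences for CAFO and CASO

Equation (2) with $\omega=2\lambda_2$ shows that, for every $\lambda\ge0$,
$$\|\Delta_{\rm CASO}-\Delta_{\rm CAFO}\|\le\frac{L}{2\lambda_2}\|\Delta_{\rm CASO}\|\le2\theta\|\Delta_{\rm CASO}\|.$$
Now take $\theta=d^{-1/4}$, any $c\ge m+1$, and $p=(1-(c-1)\epsilon,\epsilon,\dots,\epsilon)$ with $\epsilon$ as small as desired. This is the regime of Singla et al. (2019, Theorem 5), and the relative distance between the two maps tends to zero uniformly in $\lambda$. Yet CASO can select $2^{\sqrt d-1}$ or more group-features, while CAFO selects at most $d+1$.

Thus agreement of the maps does not extend to their supports. The entries that switch repeatedly in our examples are very small. They affect the selected group and its size, but would not be visible in a rendered map.

## 4 The Impact of the Number of Classes

The gradient and the range of the Hessian lie in a common subspace of dimension at most $c-1$. This limits the path when there are few classes.

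**Theorem 4.**

*(a) For fixed $c\ge2$ and $\theta\in(0,1)$, we have $N(d,c,\theta)=\Theta(d^{c-1})$ as $d\to\infty$.*

*(b) For all $d,c,\theta$ with $r:=\min(c-1,m)\ge2$,*
$$\Big\lceil\frac m{r-1}\Big\rceil^{r-1}\le N(d,c,\theta)\le400\kappa^4d^7\Big(\frac{em}r\Big)^r .$$

Each additional class therefore multiplies the worst-case count by a factor of order $d$, however small the fixed Hessian weight is.

## 5 The Impact on Tuning the Penalty

A long path does not by itself make tuning hard, since an algorithm might skip most of it. We consider an exact version of the search for a sufficiently sparse map.

**Definition 3 (The Sparsity Tuning Problem).** The input consists of rational $g$, $H\succeq0$ and $\lambda_2>L/2$, with $g\in\mathrm{range}(H)$ and Hessian weight at most $\theta$, together with a closed rational interval $T\subset(0,\infty)$ and an integer $k$. The task is to decide whether $\|\Delta(\lambda)\|_0\le k$ for some $\lambda\in T$.

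Up to a rescaling of $g$, every such pair $(g,H)$ with $g\neq 0$ comes from a classifier with enough classes (Lemma 4).

**Theorem 5.** *For every fixed rational $\theta\in(0,1)$, the sparsity tuning problem is NP-hard, and it can be solved in time $2^{\theta^2d}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, there is an absolute constant $a>0$ such that, for every such $\theta$, the factor $2^{\theta^2d}$ cannot be replaced by $2^{a\theta^2d}$.*

## 6 Comparison with Existing Results

**Worst-case paths:** Exponential examples for complementary pivoting go back to Murty (1978) and Fathi (1979). Gärtner, Jaggi and Maria (2012) gave one for the support vector machine path. Mairal and Yu (2012) proved that the longest Lasso path has exactly $(3^d+1)/2$ segments, using columns of rapidly decreasing norm. To our knowledge, neither an exponential example with condition number near one nor the dependence of the exponent on $\kappa$ has appeared before.

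**Short paths:** Efron et al. (2004) give a positive cone condition under which no variable leaves the path. Li and Singer (2018) prove a polynomial bound for randomly perturbed designs. They cut the path into intervals and use the randomness to show that few coordinates switch in each. Our upper bound shares this outline, but it is deterministic and needs intervals at many scales. The angle estimate in Lemma 1 is a nonlinear form of the Kantorovich inequality.

**Paths that compute:** Composing sawtooth functions is a standard way to obtain many linear regions from a ReLU network (Montúfar et al., 2014; Telgarsky, 2016). Disser and Skutella (2015) encoded NP-hard problems in exponential pivoting paths. Sharma (2026) gives a polynomial-bit version of the Mairal–Yu path in a study of the hardness of validation tuning for the Lasso. Our addition is to embed such circuits in a symmetric problem close to the identity, with an asymptotically optimal number of extra features and with control of the rank.

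## 7 Conclusion and Future Work

With enough classes, a Hessian of weight $\theta$ can create $2^{\theta^2d}$ group-features and no more, up to a factor polynomial in $d$ and $\kappa$. High confidence does not reduce this number, and exact tuning is NP-hard at every fixed positive weight.

These are worst-case results, and we make no claim that trained networks behave like our examples. We have not optimized the factor $400\kappa^4d^7$. It also remains open to find the exact exponent when $c$ is a small constant fraction of $\theta^2d$, where Theorem 4 leaves a gap of $2^{O(c)}$ beyond the polynomial factor.

## Appendix

## A Proofs

### A.1 Proof of Theorem 2

Divide the objective by a positive constant so that the spectrum of $Q$ lies in $[1-\theta,1+\theta]$. This only rescales $g$ and $\lambda$. Put $M=I-Q$, so that $\|M\|\le\theta$. By (2),
$$\Delta=\mathrm{soft}_\lambda(u),\qquad u=g+M\Delta .$$
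Let $\Lambda=\kappa\sqrt d$, and note that $1/(1-\theta)\le\kappa$.

We use the following estimate twice. Suppose $a=e+M\psi(a,b)$ and $a'=e+M\psi(a',b')$, where $\psi:\mathbb R^2\to\mathbb R$ is 1-Lipschitz in each argument. Then $\|a-a'\|\le\theta(\|a-a'\|+\|b-b'\|)$, and therefore
$$\|a-a'\|+\|b-b'\|\le\kappa\|b-b'\|_1. \tag{4}$$

**Step 1: Fixing the signs.** Let $\Delta^\circ=Q^{-1}g$, so that $\Delta^\circ=g+M\Delta^\circ$. Define
$$a(\lambda)=\frac{u-\Delta^\circ}{\lambda},\qquad b(\lambda)=\mathrm{clip}_{2\Lambda}(\Delta^\circ/\lambda),\qquad v(\lambda)=\mathrm{clip}_1(u/\lambda).$$
Since $\Delta=u-\lambda v$, we have $a=M(a-v)$. Hence $\|a\|\le\theta\sqrt d/(1-\theta)\le\Lambda$. It follows that $v=\mathrm{clip}_1(a+b)$: in a coordinate where $b$ is clipped, both $a_i+b_i$ and $u_i/\lambda$ have the sign of $b_i$ and modulus at least $1$.

Applying (4) with $\psi(a,b)=a-\mathrm{clip}_1(a+b)$ gives
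$$\|v(\lambda)-v(\lambda')\|\le\kappa\|b(\lambda)-b(\lambda')\|_1=\kappa\,\big|\|b(\lambda)\|_1-\|b(\lambda')\|_1\big|.$$
The equality holds because each $b_i$ has constant sign and nonincreasing modulus.

The function $\|b\|_1$ is monotone with values in $[0,2d\Lambda]$. So the level sets of $\lfloor\kappa\|b\|_1/2\rfloor$ partition $(0,\infty)$ into at most $\kappa d\Lambda+1\le2\kappa^2d^2$ intervals. Within each, any two values of $v$ are at distance less than $2$. Since $v_i=\mathrm{sign}\,\Delta_i$ whenever $\Delta_i\ne0$, no coordinate of $\Delta$ takes both positive and negative values there.

Fix one of these intervals. After flipping coordinates, which preserves $\|M\|$, we may assume $\Delta\ge0$ on it. Put $t=-\lambda$, let $T$ be the range of $t$, and let $z(t)=u-\lambda\mathbf 1$. Then
$$\Delta=z_+,\qquad z(t)=g+t\mathbf 1+Mz(t)_+\qquad(t\in T). \tag{5}$$

**Step 2: Few coordinates can stall.**

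**Lemma 1.** *For distinct $t,t'\in T$, the vector $a=(z(t')-z(t))/(t'-t)$ satisfies $\|a\|\le\Lambda$, and at most $m$ of its coordinates satisfy $a_i\le1/(2d)$.*

*Proof.* By (5), $\|a-\mathbf 1\|\le\theta\|a\|$. This gives $\|a\|\le\sqrt d/(1-\theta)\le\Lambda$. It also gives $\sum_iq(a_i)\le0$, where
$$q(x)=1-2x+(1-\theta^2)x^2 .$$
We have $q\ge-\theta^2/(1-\theta^2)$ everywhere, and $q(x)\ge1-1/d$ for $x\le1/(2d)$. If $j$ coordinates are at most $1/(2d)$, then $j(1-1/d)(1-\theta^2)\le(d-j)\theta^2$. Rearranging,
$$j\le\theta^2d+\tfrac jd(1-\theta^2)<\theta^2d+1 .$$
Hence $j\le m$. ∎

**Step 3: Few intervals are crowded.** Say that a coordinate *switches* in an interval if its sign in $\Delta$ is not constant there. Call a compact interval $I\subset T$ *crowded* if more than $m$ coordinates switch in it. If $i$ switches in $I$, then $z_i$ has a zero in $I$. By Lemma 1, $|z_i|\le\Lambda|I|$ throughout $I$.

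**Lemma 2.** *A family of pairwise disjoint crowded intervals has at most $81\kappa^2d^5$ members.*

*Proof.* We may assume the family is finite. Choose a point $t_I$ in each member $I$. Define the *type* of $I$ as the number of coordinates with $z_i(t_I)>\Lambda|I|$. There are at most $d$ types, since a switching coordinate is never counted.

Suppose $I$ lies to the left of $I'$ and both have type $k$. At least $k+m+1$ coordinates satisfy $z_i(t_I)\ge-\Lambda|I|$. At most $k$ of these satisfy $z_i(t_{I'})>\Lambda|I'|$. So at least $m+1$ coordinates satisfy $z_i(t_{I'})-z_i(t_I)\le\Lambda(|I|+|I'|)$. By Lemma 1,
$$t_{I'}-t_I<2d\Lambda(|I|+|I'|).$$

Fix a type, let $I_0$ be a shortest member of that type, and put $t_0=t_{I_0}$. Every other member $I$ of that type avoids $t_0$ and satisfies
$$|t-t_0|\le(4d\Lambda+1)|I|\le5d\Lambda|I|\qquad(t\in I). \tag{6}$$

For $t\in T\setminus\{t_0\}$, now define
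$$a(t)=\frac{z(t)-z(t_0)}{|t-t_0|},\qquad b(t)=\mathrm{clip}_{2\Lambda}\Big(\frac{z(t_0)}{|t-t_0|}\Big).$$
By (5),
$$a=\mathrm{sign}(t-t_0)\mathbf 1+M\big[(a+b)_+-b_+\big].$$
The clipping does not change the bracket, because $|a_i|\le\Lambda$. Thus (4) applies to any two points on the same side of $t_0$. Moreover, each $b_i$ has constant sign, and its modulus is nonincreasing in $|t-t_0|$.

Let $I\ne I_0$ have the fixed type, and let $t'$ and $t''$ be its endpoints nearest to and farthest from $t_0$. We claim that
$$\delta:=\|b(t')-b(t'')\|_1\ge\frac1{20d^2\Lambda}. \tag{7}$$

Suppose not. Let $i$ switch in $I$, and choose $t\in I$ with $z_i(t)=0$. Then $z_i(t_0)/|t-t_0|=-a_i(t)$ has modulus at most $\Lambda$, so $b_i(t)=-a_i(t)$. Also $|b_i(t')|\le\Lambda+\delta<2\Lambda$, so $b_i$ is not clipped anywhere on $I$. By (6),
$$\delta\ge|b_i(t')|-|b_i(t'')|=|b_i(t')|\frac{|I|}{|t''-t_0|}\ge\frac{|b_i(t')|}{5d\Lambda}.$$
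Hence $|a_i(t)|=|b_i(t)|\le5d\Lambda\delta<1/(4d)$. By (4), $|a_i(t')-a_i(t)|\le\kappa\delta<1/(4d)$. So $|a_i(t')|<1/(2d)$ for more than $m$ coordinates. This contradicts Lemma 1 for the pair $t_0,t'$, and proves (7).

On either side of $t_0$, the function $\|b\|_1$ is monotone with values in $[0,2d\Lambda]$. By (7), each side contains at most $40d^3\Lambda^2=40\kappa^2d^4$ members of the fixed type. The family therefore has at most $d(80\kappa^2d^4+1)\le81\kappa^2d^5$ members. ∎

**Step 4: Counting.** The set $T$ is a finite union of consecutive intervals with constant sign vector. Merge them greedily from the left into maximal blocks in which at most $m$ coordinates switch. The union of any two consecutive blocks contains a crowded interval. By Lemma 2, there are at most $162\kappa^2d^5+1$ blocks.

Multiplying by the $2\kappa^2d^2$ intervals of Step 1 gives at most $400\kappa^4d^7$ blocks in all. Each carries at most $2^m$ sign vectors. This completes the proof. ∎

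### A.2 Simulating a Circuit on the Path

Let $\rho=(1+\theta)/\theta>2$. Then
$$(1-1/\kappa)\rho=2,\qquad \rho^2/\kappa=(1-\theta^2)/\theta^2. \tag{8}$$

A *circuit* has disjoint layers $J_0,\dots,J_R\subset[d]$ of sizes $n_0\ge0$ and $n_1,\dots,n_R\ge1$. Write $J$ for their union. Its parameters are:

- thresholds $\beta_i$ for $i\in J$, with $\beta_i\in[0,1/2]$ for $i\in J_0$;
- input weights $\pi_l$ for $1\le l\le R$;
- weights $\sigma_{il}$ for $i\in J_j$ and $j<l\le R$.

On input $s\in[0,1/2]$, it computes $\alpha_0=s$, the values $z_i=\alpha_j-\beta_i$ for $i\in J_j$, and $\alpha_1,\dots,\alpha_R$ from
$$\rho n_l\alpha_l-\sum_{i\in J_l}(\alpha_l-\beta_i)_+=\pi_ls+\sum_{j<l}\sum_{i\in J_j}\sigma_{il}(z_i)_+ . \tag{9}$$
The left side is an increasing bijection in $\alpha_l$, so these values are determined layer by layer and are continuous in $s$. We call the features outside $J$ *anchors*. They will cancel the drift of layers $1,\dots,R$ as $\lambda$ changes.

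**Lemma 3.** *Let a circuit satisfy (3), and let $\delta>0$. There are a matrix $M\succeq0$ with rank at most $R+1$ and $\|M\|<1-1/\kappa$, and a nonzero $g\in\mathrm{range}(M)$, with the following property. For $Q=I-M$ and every $s\in[0,1/2]$, the support of $\Delta(1-s)$:*

- *contains every anchor;*
- *contains every $i\in J$ with $z_i(s)\ge\delta$;*
- *contains no $i\in J$ with $z_i(s)\le-\delta$.*

*For rational data, $M$ and $g$ can be taken rational and computed in time polynomial in $d$ and the length of the data.*

*Proof.* Let $n=n_1+\dots+n_R$, and let $n_*=d-|J|$ be the number of anchors. Condition (3) says $n<\theta^2(n+n_*)$. So $n_*\ge1$ and, by (8),
$$\frac{\rho^2n}{\kappa n_*}<1. \tag{10}$$

**The matrix.** Let $e_1,\dots,e_R$ be the standard basis of $\mathbb R^R$, let $e_0=0$, and let $D=\mathrm{diag}(n_1,\dots,n_R)$. For a small $\eta\in(0,1)$, define $V\in\mathbb R^{d\times R}$ by its rows:
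$$V_i=e_j+\sum_{l>j}\eta^{l-j}\sigma_{il}(e_l-e_j)\quad(i\in J_j),$$
$$V_i=v:=\frac1{n_*}\Big(\sum_l\eta^l\pi_le_l-\rho D\mathbf 1\Big)\quad(i\notin J).$$
Put
$$P=\rho D+n_*vv^T,\qquad M_0=VP^{-1}V^T .$$
If $R=0$, then $M_0=0$. In all cases $M_0$ is positive semidefinite with rank at most $R$.

We have $\|M_0\|<1-1/\kappa$ if $V^TV\prec(1-1/\kappa)P$. Writing $V_J$ for the rows in $J$ and using (8), this condition reads
$$V_J^TV_J+\frac{n_*}\kappa vv^T\prec2D. \tag{11}$$
At $\eta=0$, the left side equals $D+\frac{\rho^2}{\kappa n_*}D\mathbf 1\mathbf 1^TD$. Cauchy–Schwarz gives $D\mathbf 1\mathbf 1^TD\preceq nD$. So (10) implies (11) at $\eta=0$, and hence for all small $\eta$.

**A perturbed circuit.** Consider the following equations for $\hat z\in\mathbb R^J$, where $\xi=\hat z_+$ and $\hat\alpha_0=s$:
$$\rho n_l\hat\alpha_l=\pi_ls+\sum_{i\in J_l}\Big(1-\sum_{l'>l}\eta^{l'-l}\sigma_{il'}\Big)\xi_i+\sum_{j<l}\sum_{i\in J_j}\sigma_{il}\xi_i\qquad(1\le l\le R), \tag{12}$$
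$$\hat z_i=\hat\alpha_j-\beta_i+\sum_{l>j}\sigma_{il}\big(\eta^{2(l-j)}\hat\alpha_l-\eta^{l-j}\hat\alpha_j\big)\qquad(i\in J_j). \tag{13}$$
Substituting (12) into (13) gives
$$\hat z=A_\eta\hat z_++s\,h_\eta-\beta,$$
where the entries of $A_\eta$ and $h_\eta$ are polynomials in $\eta$. At $\eta=0$, these are the equations of the circuit.

Let $K=1+4\sum_{i,l}|\sigma_{il}|$ and $\|z\|_*=\max_j\max_{i\in J_j}K^{-j}|z_i|$. In the induced matrix norm, $\|A_0\|_*\le3/4$. Indeed, a row receives at most $1/\rho<1/2$ from its own layer, at most $1/4$ from earlier layers, and nothing from later layers.

For small $\eta$ we have $\|A_\eta\|_*\le7/8$. The contraction principle then gives a unique solution $\hat z$, with
$$\|\hat z-z\|_*\le8\big(\|A_\eta-A_0\|_*\|z\|_*+\|h_\eta-h_0\|_*\big)=O(\eta)$$
uniformly in $s$. Since $z_i\ge-1/2$ on $J_0$, we can fix $\eta$ so that, for all $s\in[0,1/2]$ and $i\in J_j$,
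$$|\hat z_i-z_i|\le\delta/2,\qquad \eta^j\hat z_i\ge-3/4. \tag{14}$$

**The solution path.** Define $w\in\mathbb R^R$ by $w_l=\eta^l\hat\alpha_l-s$, and set
$$\Delta_i=\eta^j\xi_i\quad(i\in J_j),\qquad \Delta_i=G+s+v^Tw\quad(i\notin J).$$
Here $G$ is a constant large enough that the anchor entries are at least $1$ for every $s$.

Multiplying (12) by $\eta^l$ and subtracting $\rho n_ls$ gives $\rho Dw=V_J^T\Delta_J+s\,n_*v$. Therefore
$$V^T\Delta=V_J^T\Delta_J+n_*v\,(G+s+v^Tw)=Pw+n_*Gv .$$

Let $\hat g_i=1-\eta^j\beta_i$ for $i\in J_j$, and $\hat g_i=1+G$ for anchors. Put $g=\hat g-n_*GVP^{-1}v$, which does not depend on $s$. Then
$$u:=g+M_0\Delta=\hat g+Vw .$$
Let $\lambda=1-s$. Substituting the rows of $V$ and using (13) gives
$$u_i-\lambda=\eta^j\hat z_i\quad(i\in J_j),\qquad u_i-\lambda=\Delta_i\ge1\quad(i\notin J).$$
By (14), $u_i+\lambda\ge2\lambda-3/4\ge1/4$ for every $i$. Hence $\Delta=\mathrm{soft}_\lambda(u)$, and by (2) this is the solution for $Q=I-M_0$.

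The three assertions about the support follow from (14). In each of them, $|u_i|$ differs from $\lambda$ by at least $\min(1/4,\eta^R\delta/2)$.

**Placing $g$ in the range.** Since $\Delta\ne0$, we have $g\ne0$. Let $M=M_0+\gamma gg^T$ with $\gamma>0$ small enough that $\|M\|<1-1/\kappa$. Both summands are positive semidefinite, so $g\in\mathrm{range}(M)$.

Let $\Delta'$ and $u'$ correspond to $M$. Then $u'-u=M(\Delta'-\Delta)+\gamma gg^T\Delta$ and $\|\Delta'-\Delta\|\le\|u'-u\|$. Hence
$$\|u'-u\|\le\kappa\gamma\|g\|^2\|\Delta\| .$$
For small $\gamma$, this is below the preceding margin for all $s$.

**Bit length.** The entries of $V$, $A_\eta$ and $h_\eta$ are polynomials of degree $O(R)$ in $\eta$, with coefficients of polynomial bit length. The norm $\|\cdot\|_*$ is within a factor $K^R$ of the maximum norm, and $\|z\|_*\le4(\|h_0\|_*+\|\beta\|_*)$. The slack in (10) is a positive rational of polynomial length. Thus every requirement on $\eta$ is met by $\eta=2^{-\mathrm{poly}}$, with half of that slack retained in (11).

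It follows that $1-1/\kappa-\|M_0\|\ge2^{-\mathrm{poly}}$. Since $P\succeq2I$, we can then take $G=2^{\mathrm{poly}}$ and $\gamma=2^{-\mathrm{poly}}$. The remaining operations are rational linear algebra. ∎

### A.3 Proof of Theorem 3 and Corollary 1

We first show that the pairs produced by Lemma 3 come from classifiers.

**Lemma 4.** *Let $H\succeq0$ have rank at most $c-1$, and let $0\ne g\in\mathrm{range}(H)$. For every positive probability vector $p$ and label $y$, there is a classifier with affine logits that has class probabilities $p$, Hessian $H$ and gradient $\tau g$ for some $\tau>0$.*

*Proof.* The matrix $\mathrm{diag}(p)-pp^T$ is positive semidefinite with range $\mathbf 1^\perp$. Write it as $BB^T$, where $B\in\mathbb R^{c\times(c-1)}$ has full column rank. Then $p-y=Bq$ for some $q\ne0$. Similarly, write $H=CC^T$ with $C\in\mathbb R^{d\times(c-1)}$, and $g=Cq'$ with $q'\ne0$.

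Choose an orthogonal matrix $O$ with $Oq=\tau q'$, where $\tau=\|q\|/\|q'\|$. Let $W=CO(B^TB)^{-1}B^T$. Then $WB=CO$, so $WBB^TW^T=H$ and $W(p-y)=\tau g$. The logits $W^T(x-x_0)+\log p$ have the required properties at $x_0$. Affine maps are computed exactly by ReLU networks. ∎

**The circuit.** Give layer $j$ the thresholds $b_j,2b_j,\dots,n_jb_j$, where
$$b_0=\frac1{2(n_0+1)},\qquad b_l=\frac{b_{l-1}}{n_l(n_l+1)(\rho-1/2)} .$$
Let $f_l(\alpha_l)$ denote the left side of (9). It maps $(0,(n_l+1)b_l)$ increasingly onto $(0,b_{l-1})$. The sawtooth
$$S_j(\alpha)=\alpha+2\sum_{i=1}^{n_j}(-1)^i(\alpha-ib_j)_+$$
maps each interval $(ib_j,(i+1)b_j)$, $0\le i\le n_j$, onto $(0,b_j)$.

Define the circuit by $f_l(\alpha_l)=S_{l-1}(\alpha_{l-1})$. This has the form (9). Indeed, $\alpha_0=s$, and the equation for any earlier layer expresses its $\alpha$ as a linear combination of $s$ and the $(z_i)_+$ up to that layer.

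Fix $(i_0,\dots,i_R)$ with $0\le i_j\le n_j$. Choose $\alpha_R\in(i_Rb_R,(i_R+1)b_R)$. Working backward, choose $\alpha_{l-1}\in(i_{l-1}b_{l-1},(i_{l-1}+1)b_{l-1})$ with $S_{l-1}(\alpha_{l-1})=f_l(\alpha_l)$. At the resulting input $s=\alpha_0\in(0,1/2)$, the first $i_j$ values $z_i$ in layer $j$ are positive and the others are negative.

Let $\delta$ be smaller than every $|z_i|$ at these finitely many inputs. Lemma 3 gives a pair $(M,g)$ whose path has at least $\prod_j(n_j+1)$ distinct supports. By continuity of $z$, each persists on an interval.

**The classifier.** Put $\omega=20/(1-\|M\|)$, $H=\omega M$ and $\lambda_2=\omega/2$. Then $\lambda_2=L/2+10$, and the Hessian weight is $\|M\|/(2-\|M\|)<\theta$. The rank of $H$ is at most $R+1\le c-1$, so Lemma 4 applies. Multiplying $Q$ or $g$ by a positive constant only rescales $\Delta$ and $\lambda$. This proves Theorem 3. ∎

For Corollary 1, the choice $n_0=0$, $R=m-1$, $n_j=1$ satisfies (3) and gives $2^{m-1}$ supports. Theorem 2 gives the upper bound. Distinct supports that persist on intervals lie on distinct linear segments. Problem (1) is the Lasso with design $Q^{1/2}$ and response $Q^{-1/2}g$, so both bounds transfer to Lasso paths.

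Finally, a polynomial bound forces $\theta^2d=O(\log d)$, which is equivalent to $\kappa-1=O(\sqrt{\log d/d})$. Conversely, this condition keeps $\kappa$ bounded and makes the upper bound polynomial. ∎

### A.4 Proof of Theorem 4

We use the standard bound that $n$ open halfspaces in $\mathbb R^r$ produce at most $\sum_{j\le r}\binom nj$ membership patterns.

By (2) with $\omega=2\lambda_2$, the sign of $\Delta_i$ is determined by the two tests $x_i>1$ and $x_i<-1$, where $x=(g+H\Delta)/\lambda$. The vector $x$ lies in the fixed subspace $\{Wq:\mathbf 1^Tq=0\}$, which has dimension at most $c-1$. Hence
$$N(d,c,\theta)\le\sum_{j\le c-1}\binom{2d}j=O(d^{c-1}).$$
On each interval of Theorem 2, at most $m$ of the tests vary. Such an interval carries at most $\sum_{j\le r}\binom mj\le(em/r)^r$ sign vectors. This proves both upper bounds.

For the lower bound in (a), apply Theorem 3 with $n_0=\lfloor d/2\rfloor$, $R=c-2$ and $n_j=\lfloor\theta^2d/(2c)\rfloor$, for $d$ large. For (b), apply it with $n_0=0$, $R=r-1$ and $n_j=\lfloor(m-1)/R\rfloor=\lceil m/R\rceil-1$. Both choices satisfy (3). ∎

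### A.5 Proof of Theorem 5

**The algorithm.** A convex quadratic program with rational data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). Solve (1) at the midpoint of $T$. Given the resulting sign vector, the optimality conditions are linear in $\lambda$. They determine the exact interval on which that sign vector holds, and the endpoints have length polynomial in the original input.

Remove this interval and recurse on the at most two remaining pieces, which may be single points. Each call finds a new sign vector. By Theorem 2, this lists all supports on $T$ within the stated time.

**Ordinary ReLU gates.** Take $n_0=0$ and let all other layers have size one. If $x$ denotes the right side of (9), that equation becomes $\rho z-z_+=x-\rho\beta$. So $z$ has the sign of $x-\rho\beta$, and
$$(\rho-1)z_+=(x-\rho\beta)_+,\qquad |z|\ge|x-\rho\beta|/\rho .$$
Our circuits therefore implement any sequence of ReLU gates whose arguments are affine in $s$ and in earlier gates, using one feature per gate.

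**The reduction.** Consider a 3-SAT formula with $\nu$ variables and $\mu$ clauses. Put $t_1=2s$ and
$$t_{j+1}=3t_j-3(t_j-\tfrac13)_+-3(t_j-\tfrac23)_+\qquad(1\le j\le\nu).$$
This map sends each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Add the following gates:

- literal gates $(t_j-1/2)_+$ and $(1/2-t_j)_+$, for variable $j$ and its negation;
- for each clause, a gate $(1-6\Sigma)_+$, where $\Sigma$ is the sum of its literal gates.

So far there are $\Gamma=4\nu+\mu$ gates. Add $\Gamma+1$ output gates, each with argument equal to the sum of the clause gates minus $1/2$.

Suppose the formula has a satisfying assignment. Choose $s$ so that $t_j\in[2/3,1]$ for true variables and $t_j\in[0,1/3]$ for false ones. Every true literal has gate value at least $1/6$. All clause gates then vanish, and every output argument equals $-1/2$.

Suppose the formula is unsatisfiable. For any $s$, the assignment that makes variable $j$ true exactly when $t_j>1/2$ violates some clause. Its literal gates all vanish, so its clause gate equals $1$. Every output argument is then at least $1/2$.

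Apply Lemma 3 with $d=\lfloor(2\Gamma+1)/\theta^2\rfloor+1$ and $\delta=1/(2\rho)$. Set $H=M$, $\lambda_2=1/2$, $T=[1/2,1]$ and $k=d-\Gamma-1$. In the satisfiable case, some support omits all $\Gamma+1$ output features and has size at most $k$. In the unsatisfiable case, every support contains all anchors and all output features, so it has size at least $d-\Gamma>k$. The reduction takes polynomial time, which proves NP-hardness.

The Exponential Time Hypothesis implies that, for some $a_0>0$, 3-SAT cannot be solved in time $2^{a_0(\nu+\mu)}$ times a polynomial (Impagliazzo, Paturi and Zane, 2001). Since $\theta^2d\le2\Gamma+2\le8(\nu+\mu)+2$, the last assertion holds with $a=a_0/8$. ∎
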